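# Contextual Dynamic Pricing with Almost Every Noise: Quantile-UCB Strategy and Exact Regret Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual dynamic pricing with linear valuations and an unknown noise distribution $F$, smoothness of $F$ is regarded as an advantage. The worst-case regret falls from $T^{2/3}$ for Lipschitz noise to $T^{3/5}$ for twice smooth noise. We show that this order is reversed for almost every noise distribution, in the sense of prevalence. We consider $\beta$-Hölder noise, $1\le\beta\le2$, with a density bounded away from zero on its support and with interior optimal prices. One policy without tuning parameters, *Quantile-UCB*, has regret $\tilde O(T^{(2\beta-1)/(3\beta-1)})$ for almost every such $F$, every linear parameter and arbitrary contexts. Conversely, under continuously distributed contexts, every policy has regret $\tilde\Omega(T^{(2\beta-1)/(3\beta-1)})$ for almost every $F$ and all large $T$. The optimal exponent therefore rises with smoothness, from $1/2$ to $3/5$, and lies strictly below the minimax exponent for all $\beta<2$. It is also the exponent of the Bayesian regret under Gaussian series priors with an arbitrary center.

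## 1 Introduction

A seller who posts prices learns about demand only from the sales that those prices produce. Regret measures the revenue lost while this learning takes place. In the standard contextual model, the customer at time $t$ has valuation $v_t=x_t^\top\theta_0+z_t$, where $x_t$ is observed and $z_t$ has distribution function $F$. The seller knows neither $\theta_0$ nor $F$ and sees only whether the customer buys.

Luo, Sun and Liu [1] asked how the smoothness of $F$ affects regret. Their Explore-then-UCB policy has regret $\tilde O(T^{3/4})$ for Lipschitz noise and $\tilde O(T^{2/3})$ under an additional second-order condition. For the latter case they proved a lower bound with exponent $3/5$. Later work found the minimax exponent $(\beta+1)/(2\beta+1)$ for $\beta$-Hölder noise [2, 3]. All these results say that smoother noise is easier.

A minimax rate, however, describes the worst member of a class. The lower bound in [1] sets $\theta_0=0$, which removes the contexts, and hides the optimal price at the top of a specially built tower of bumps. This leaves open how hard the other members of the class are when contexts matter.

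We answer this question for almost every member. The optimal exponent is
$$\rho(\beta)=\frac{2\beta-1}{3\beta-1},\qquad 1\le\beta\le2,$$
and it *increases* with $\beta$. This is consistent with the nesting of the classes, because a smoother class is a null subset of a rougher one.

**Table 1: Regret under different smoothness levels.** The cited works use somewhat different side conditions.

| Smoothness of $F$ | Bounds in [1] | Worst case | Almost every $F$ (this work) |
|---|---|---|---|
| Lipschitz, $\beta=1$ | $\tilde O(T^{3/4})$ | $\tilde\Theta(T^{2/3})$ [2, 4] | $\tilde\Theta(T^{1/2})$ |
| $1<\beta<2$ | | $\tilde\Theta(T^{\frac{\beta+1}{2\beta+1}})$ [3] | $\tilde\Theta(T^{\frac{2\beta-1}{3\beta-1}})$ |
| Second order, $\beta=2$ | $\tilde O(T^{2/3})$, $\tilde\Omega(T^{3/5})$ | $\tilde\Theta(T^{3/5})$ [3, 5] | $\tilde\Theta(T^{3/5})$ |

We make three contributions.

1. **Upper bound.** Quantile-UCB attains $\tilde O(T^{\rho(\beta)})$ for almost every $F$ without knowing $\beta$. The exceptional set does not depend on $\theta_0$ or on the contexts, which may be chosen adaptively. When $\beta$ is supplied, the policy also attains the minimax exponent on every $F$ in the class.

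2. **Lower bound.** Under continuously distributed contexts, every policy has regret $\tilde\Omega(T^{\rho(\beta)})$ for almost every $F$ and *all* large horizons, even if it knows $\theta_0$. At $\beta=2$, almost every distribution is thus as hard as the worst one.

3. **The role of contexts.** If the values $x_t^\top\theta_0$ fill a set of dimension $\kappa\in[0,1]$, the exponent is $\frac{\beta+\kappa(\beta-1)}{2\beta+\kappa(\beta-1)}$. At $\kappa=0$ it does not depend on $\beta$, so the reversal is caused by the contexts.

The following calculation explains the exponent. Call $p-x^\top\theta_0$ the markup. A grid of markups with mesh $\eta$ loses $\eta^\beta$ per period, and evaluating one markup to that accuracy takes $\eta^{-2\beta}$ customers. If $K$ markups are nearly optimal for some context, the horizon supports the mesh given by $T=K\eta^{-2\beta}$. In the worst case $K=1/\eta$.

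A typical rough revenue curve has sharp peaks, and a sharp peak remains optimal over a wide range of contexts. We prove that typically $K\approx\eta^{1-\beta}$. Rough noise therefore lets many contexts share one markup, and this gain outweighs the cost of a finer grid.

## 2 Related Works

**Non-Contextual Dynamic Pricing.** Kleinberg and Leighton [6] established the exponent $2/3$ for arbitrary valuations and $1/2$ for well-behaved demand curves. Wang, Chen and Simchi-Levi [7] found the minimax rates for smooth multimodal demand. Hanneke et al. [8] study learning curves for a fixed distribution when valuations are observed.

**Contextual Dynamic Pricing.** Unknown noise was studied in [1, 4, 9, 10]. Tullii et al. [2] obtained $\tilde O(T^{2/3})$ for Lipschitz noise, and Xu and Wang [11] removed the Lipschitz condition. Wang and Chen [5] obtained $\tilde O(T^{3/5})$ for twice smooth noise with strongly unimodal revenue. Gong et al. [3] proved the minimax rate for all $\beta\ge1$ without unimodality. Other recent work exploits unimodality at higher smoothness [12] or feature diversity [13]. The guarantees in these papers are uniform over a class, and their lower bounds exhibit particular hard distributions.

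**Bandit Algorithms.** Bounding regret by the number of nearly optimal arms follows the zooming analysis [14]. Without contexts, regret of order $\sqrt T$ is known for smooth Gaussian processes [15] and for Brownian motion [16]. Our arms are sale probabilities, as in the revenue curves of Bulow and Roberts [17]. Each arm finds its price by a Robbins–Monro recursion with online Newton steps [18, 19], and its confidence bound is derived as in [20, 21]. Adapting to smoothness by first estimating it under self-similarity follows [22, 23].

**Typical Functions and Random Convex Hulls.** Prevalence is the standard meaning of "almost every" in a function space [24]. Our count of markups is related to the contact set of a random function with its concave hull, which has been studied for the Burgers equation. For integrated fractional Brownian motion with index $H$, this set has dimension $H$. Sinai [25] proved the Brownian case and Molchan [26] the general case. We borrow from that literature the idea of charging contact points to the total change of slope after a Gaussian shift. The version needed here concerns near contacts and an arbitrary deterministic center, and we prove it directly.

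## 3 Preliminaries

**Problem Setting.** Each period $t=1,2,\dots$ proceeds as follows.

1. The seller sees $x_t\in\mathbb R^{d_0}$, which may depend on the past. Write $q_t=x_t^\top\theta_0$.
2. The seller posts a price $p_t\ge0$.
3. The noise $z_t\sim F$ is drawn independently of everything so far. The seller sees $y_t=1\{q_t+z_t\ge p_t\}$ and earns $p_ty_t$.

Let $S=1-F$. We describe the noise by its upper quantile function $Q(s)=F^{-1}(1-s)$, $s\in[0,1]$, so the price $q+Q(s)$ sells with probability $s$. Define the revenue, the optimal revenue and the gap by
$$f(q,s)=s\,(q+Q(s)),\qquad V(q)=\max_{s\in[0,1]}f(q,s),\qquad g(q,s)=V(q)-f(q,s).$$
These definitions make sense for any continuous $Q$. We write $f_Q$ and $g_Q$ when $Q$ varies.

**Regret Definition.**

**Definition 1** *The regret is $R_T=\sum_{t\le T}r_t$, where $r_t=V(q_t)-p_tS(p_t-q_t)$.*

**Technical Assumptions.** Let $\mathcal H^1$ be the Banach space of Lipschitz functions on $[0,1]$, with norm $\|Q\|_\infty+\|Q'\|_\infty$. For $1<\beta\le2$, the norm of $\mathcal H^\beta$ also includes the $(\beta-1)$-Hölder seminorm of $Q'$.

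**Assumption 1** *(Bounded contexts) We have $\|x_t\|_\infty\le1$ and $q_t\in I$ for a compact set $I$. Valuations are nonnegative: $q+Q(1)\ge0$ on $I$.*

**Assumption 2** *(Smooth noise) $Q$ belongs to $\mathcal Q_\beta=\{Q\in\mathcal H^\beta:\operatorname{ess\,sup}Q'<0\}$.*

Equivalently, the noise is supported on a bounded interval, on which $F$ is $\beta$-Hölder with density bounded away from zero. The set $\mathcal Q_\beta$ is open in $\mathcal H^\beta$.

**Assumption 3** *(Interior optimal prices) For $q\in I$, neither $s=0$ nor $s=1$ maximizes $f(q,\cdot)$.*

**Assumption 4** *(Continuous contexts, for the lower bound only) The contexts are i.i.d., each independent of the past, and $q_t$ has a bounded density.*

The Lipschitz condition of [1] holds for $\beta=1$, and their second-order condition also holds for $\beta=2$. The density lower bound and Assumption 3 are not imposed in [1]. They are compatible with the usual hard instances, which place small bumps on an interior stretch of constant revenue. We need no eigenvalue condition on the contexts.

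For an integer $L\ge3$, let $\mathcal U_L$ be the set of $Q$ satisfying
$$\|Q\|_{\mathcal H^\beta}\le L,\qquad Q'\le-\tfrac1L,\qquad g(q,s)\ge\tfrac1L\ \text{ for } q\in I,\ s\notin[\tfrac1L,1-\tfrac1L].$$
By compactness, Assumptions 2 and 3 hold exactly when $Q\in\mathcal U_L$ for some $L$.

**Almost Every Noise.**

**Definition 2** *[24] A Borel subset of a Banach space is shy if some tight Borel probability measure gives measure zero to all its translates. A property holds for almost every $Q\in\mathcal Q_\beta$ if it fails only within a shy subset of $\mathcal H^\beta$.*

In finite dimensions, the shy sets are the Lebesgue null sets. In general they have empty interior and are closed under countable unions.

We use an explicit measure. Let $B$ be the centered cubic B-spline. It is nonnegative, twice continuously differentiable and zero outside $(-2,2)$. It satisfies
$$B(0)=\tfrac23,\qquad B(\pm1)=\tfrac16,\qquad \sum_kB(y-k)=1,\qquad \sum_kkB(y-k)=y.$$
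Put $B_{jk}(s)=B(2^js-k)$ and
$$\Phi=\sum_{j\ge1}a_j\sum_{k=-1}^{2^j+1}\xi_{jk}B_{jk},\qquad a_j=j^{-2}2^{-j\beta},\qquad \xi_{jk}\overset{\text{i.i.d.}}{\sim}N(0,1).\tag{1}$$
Level $j$ has $\mathcal H^\beta$ norm $O(j^{-2}\max_k|\xi_{jk}|)=O(j^{-3/2})$ almost surely. The series therefore converges in a separable subspace of $\mathcal H^\beta$, and its law is tight.

For each exceptional set below, we prove that $Q_0+\sigma\Phi$ avoids it almost surely, for **every** $Q_0\in\mathcal H^\beta$ and **every** $\sigma>0$. An adversary may thus choose the noise, provided that it is then perturbed by an arbitrarily small random function of the same smoothness.

The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log T$ and constants that depend on the instance, including $d_0$.

## 4 Algorithm

Explore-then-UCB discretizes the markup, so an error in estimating $\theta_0$ perturbs every arm. Reaching regret $\sqrt T$ in this way would require accuracy $T^{-1/2}$, which random pricing cannot buy at sublinear cost.

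We discretize the *sale probability* instead. The price that sells with probability $s$ is exactly linear in $\bar x=(1,x)$, with coefficient vector $(Q(s),\theta_0)$. Each arm learns this vector from its own sales.

---
**Algorithm 1** Quantile-UCB

**For** episodes $\lambda=15,16,\dots$ of length $T_0=2^\lambda$, **do**

**(Exploration Phase)**

1. Set $\delta=2^{-\lceil\lambda/14\rceil}$ and create trackers (Algorithm 2) for $s=\frac12-\delta,\ \frac12,\ \frac12+\delta$.
2. While one of them has width $\omega_s(x_t)>\delta^3$ at the current context, use such a tracker.
3. At the first context $x$ for which none does, compute
$$\hat D=\hat p_{1/2-\delta}(x)-2\hat p_{1/2}(x)+\hat p_{1/2+\delta}(x).$$
Let $\hat\beta$ be $\log|\hat D|/\log\delta$ clipped to $[1,2]$, with $\hat\beta=2$ if $\hat D=0$.

**(UCB Phase, until the episode ends)** Set $\eta=\eta_0:=2^{-\lceil\lambda/2\rceil}$.

4. Start a *run*. Create a new tracker for each $s\in\eta\mathbb Z\cap[\frac1\lambda,1-\frac1\lambda]$, with count $n_s=0$.
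5. In each period, use a tracker maximizing $s\,(\hat p_s(x_t)+\omega_s(x_t))$ and add one to its count.
6. As soon as $\sum_s\sqrt{n_s}>T_0\eta^{\hat\beta}$, double $\eta$ and return to Step 4.

---
**Algorithm 2** Price tracker for sale probability $s$

1. Set $d=d_0+1$, $\gamma=\lambda^3$, $w=0\in\mathbb R^d$ and $A=d\,\mathbb I$.
2. For a context $x$, report $\hat p_s(x)=\bar x^\top w$ and $\omega_s(x)=\lambda^4\|\bar x\|_{A^{-1}}$.
3. When used, post $\max\{0,\hat p_s(x)\}$ and observe $y$.
4. Set $A\leftarrow A+\bar x\bar x^\top$. Replace $w$ by the projection of $w+\gamma(y-s)A^{-1}\bar x$ onto $\{\|w\|_2\le\lambda\}$ in the norm $\|\cdot\|_A$.

---

The exploration phase estimates only the smoothness. If $\beta$ is known, we skip it and set $\hat\beta=\beta$. Step 6 coarsens the grid when the observed cost of learning exceeds the cost of discretization. It is never triggered at $\eta=1/2$.

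## 5 Regret Analysis

This section states the results and the main steps. Complete proofs are in the appendices.

### 5.1 Upper Bounds

The first lemma shows that the trackers have valid confidence intervals with no approximation error, however rough the noise density is.

**Lemma 1** *Under Assumptions 1–3 and for large $\lambda$, the following holds with probability at least $1-1/T_0$ for all trackers of the episode. At all times and for all $x$,*
$$|\hat p_s(x)-x^\top\theta_0-Q(s)|\le\omega_s(x).$$
*Moreover, the widths at a tracker's first $n$ uses sum to at most $\lambda^5\sqrt n$.*

The cost of an arm depends on how close it comes to being optimal for some context. Define
$$\Delta(s)=\min_{q\in I}g(q,s),\qquad \Psi(\eta)=\sum_{s\in\eta\mathbb Z\cap(0,1)}\frac1{\eta^\beta+\Delta(s)}.$$

**Proposition 1** *Suppose that the event of Lemma 1 holds and $|\hat\beta-\beta|\le70\lambda^{-1}\log_2\lambda$. For every power of two $\eta\in[\eta_0,1/2]$, the UCB phase has regret $\tilde O(T_0\eta^\beta+\Psi(\eta))$, uniformly over $\mathcal U_L$.*

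The main step is to bound $\Psi$. Put $\varepsilon_j=j^{-6}2^{-j\beta}$. Let $N_j(Q)$ count the intervals $[k2^{-j},(k+1)2^{-j}]\subset[0,1]$ that contain a point $s\ge1/j$ with $g(q,s)\le\varepsilon_j$ for some $|q|\le j$. This count covers a continuum of contexts at once, and it can be of order $2^j$.

**Lemma 2** *For every continuous $Q_0$, every $\sigma>0$ and every $j\ge1$,*
$$\mathbb E\,N_j(Q_0+\sigma\Phi)\le C_\sigma\, j^6\,2^{j(\beta-1)}.$$

The proof uses a tower of bumps, here for an upper bound. Adding the tower at a nearly optimal point makes its neighborhood optimal for a range of $q$ of length about $2^{-j(\beta-1)}$. The tower changes probabilities under (1) by only a constant factor. Since ranges that belong to distant points are disjoint, there cannot be many nearly optimal points.

**Theorem 1** *Let $1\le\beta\le2$. For almost every $Q\in\mathcal Q_\beta$, Algorithm 1 satisfies*
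$$\mathbb E(R_T)=\tilde O\big(T^{\frac{2\beta-1}{3\beta-1}}\big)$$
*for every $\theta_0$ and every context process satisfying Assumptions 1 and 3. The version with $\hat\beta=\beta$ has the same guarantee. That version also satisfies $\mathbb E(R_T)=\tilde O(T^{(\beta+1)/(2\beta+1)})$ for every instance satisfying Assumptions 1–3.*

**Table 2: Regret components in one episode, up to logarithms.**

| | Exploration | Discretization | Learning, $\Psi(\eta)$ | Best mesh |
|---|---|---|---|---|
| Every $Q$, known $\beta$ | none | $T_0\eta^\beta$ | $\eta^{-1-\beta}$ | $T_0^{-1/(2\beta+1)}$ |
| Almost every $Q$ | $T_0^{3/7}$ | $T_0\eta^\beta$ | $\eta^{1-2\beta}$ | $T_0^{-1/(3\beta-1)}$ |

### 5.2 Lower Bound

**Theorem 2** *Let $1\le\beta\le2$. Fix $\theta_0$, a law of contexts with $q_t\in I$ that satisfies Assumption 4, and any policy. The policy may know $\beta$, $\theta_0$ and this law. For almost every $Q\in\mathcal Q_\beta$ satisfying Assumption 3,*
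$$\mathbb E(R_T)\ge T^{\frac{2\beta-1}{3\beta-1}}(\log T)^{-c_\beta}\qquad\text{for all sufficiently large }T,$$
*where $c_\beta$ depends only on $\beta$.*

**Remark 1** *Under Assumptions 1–4, the two theorems show that Quantile-UCB satisfies $\log\mathbb E(R_T)/\log T\to\rho(\beta)$ for almost every $Q$. An exceptional set is unavoidable in Theorem 2, because a policy can guess one distribution correctly.*

**Proof Sketch of Theorem 2.** Let $\beta>1$ and consider the splines of width $\eta$ in (1). A nearly optimal price must nearly satisfy the first-order condition, which is sensitive to the local spline coefficients. The seller is unlikely to meet this condition in a region that it has sampled fewer than $\eta^{-2\beta}$ times. Only $O(T\eta^{2\beta})$ regions are sampled more often, and each is useful for a fraction $O(\eta^{\beta-1})$ of the contexts. If $T\eta^{3\beta-1}$ is small, most periods therefore lose about $\eta^\beta$. For $\beta=1$ we use Lemma 2 instead: the nearly optimal set is too small to be hit reliably after an undetectable shift of the valuations.

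### 5.3 Bayesian Regret and the Role of Contexts

The proofs also give a statement for each finite horizon.

**Corollary 1** *Fix $Q_0\in\mathcal H^\beta$, $\sigma>0$, $L$, $\theta_0$ and contexts satisfying Assumption 4. Let the prior be the law of $Q_0+\sigma\Phi$ conditioned on $\mathcal U_L$ and Assumption 1, where this event has positive probability. The optimal Bayesian regret is $\tilde\Theta(T^{\rho(\beta)})$.*

Finally, the exponent can be traced to the dimension of the set of contextual values.

**Corollary 2** *Fix $\kappa\in[0,1]$. Suppose that, for all $\ell\in(0,1]$, the set $I$ is covered by $C\ell^{-\kappa}$ intervals of length $\ell$. In Assumption 4, replace the bounded density by the condition that each interval of length $\ell$ has probability at most $C\ell^\kappa$. For this $I$, Theorems 1 and 2 hold with $\rho(\beta)$ replaced by*
$$\frac{\beta+\kappa(\beta-1)}{2\beta+\kappa(\beta-1)}.$$

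## 6 Conclusion

For almost every noise distribution of smoothness $\beta\in[1,2]$, contextual pricing has the exact regret exponent $(2\beta-1)/(3\beta-1)$, and one policy attains it for all $\beta$. Of the two smoothness levels studied in [1], the Lipschitz level is harder in the worst case and easier almost everywhere.

We have not optimized the logarithmic factors, which are large, or the dependence on $d_0$. The results do not cover vanishing densities, optimal prices that sell to every customer, or $\beta>2$.

## Appendix A: Proofs of the Upper Bounds

In all appendices, the constants $C,c>0$ and the meaning of "large" may depend on $L,\beta,\sigma,d_0,\theta_0,I$ and the context law. They do not depend on $Q\in\mathcal U_L$ or on the policy, except in A.4, where $Q$ is fixed.

### A.1 Proof of Lemma 1

Fix a tracker and number its uses by $i$. For large $\lambda$, the vector $w^*=(Q(s),\theta_0)$ lies in the projection ball. Put $e_i=\bar x_i^\top(w_{i-1}-w^*)$, so that $|e_i|\le2\lambda\sqrt d$.

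Valuations are nonnegative, so truncating the price at zero does not change the outcome. Hence $y_i$ has conditional mean $m_i=S(Q(s)+e_i)$. On the noise support, $S$ decreases at rate at least $1/L$. Also $s\in[1/\lambda,1-1/\lambda]$. Therefore $s-m_i$ has the sign of $e_i$, and
$$|s-m_i|\ge\min\{|e_i|/L,\ 1/\lambda\}\ge|e_i|/\gamma.$$

Let $Z_i=\|w_i-w^*\|_{A_i}^2$ and $\zeta_i=y_i-m_i$. Projection does not increase the distance to $w^*$, so
$$\begin{aligned}
Z_i&\le Z_{i-1}+e_i^2+2\gamma(y_i-s)e_i+\gamma^2\|\bar x_i\|^2_{A_i^{-1}}\\
&\le Z_{i-1}+(2\gamma\zeta_ie_i-e_i^2)+\gamma^2\|\bar x_i\|^2_{A_{i-1}^{-1}}.
\end{aligned}\tag{2}$$

By Hoeffding's lemma, $\exp\{2\gamma^{-2}\sum_{i\le n}(2\gamma\zeta_ie_i-e_i^2)\}$ is a supermartingale. By Ville's inequality, with probability at least $1-T_0^{-2}$,
$$\sum_{i\le n}(2\gamma\zeta_ie_i-e_i^2)\le\gamma^2\ln T_0\qquad\text{for all }n.$$

Next, $\det A_i=(1+\|\bar x_i\|^2_{A_{i-1}^{-1}})\det A_{i-1}$ and $\|\bar x_i\|_{A_{i-1}^{-1}}\le1$. Thus
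$$\sum_{i\le n}\|\bar x_i\|^2_{A_{i-1}^{-1}}\le2\ln\frac{\det A_n}{\det A_0}\le2d\ln(1+n).\tag{3}$$

Summing (2) gives $Z_n\le C\lambda^7\le\lambda^8$ for $n\le T_0$. The confidence bound follows by Cauchy–Schwarz. The bound on the sum of widths follows from (3) and Cauchy–Schwarz. An episode creates at most $T_0$ trackers, so a union bound finishes the proof. ∎

### A.2 Proof of Proposition 1

Consider a run with mesh $\eta'$. Put $\epsilon=(\eta')^\beta$ and $\hat\epsilon=(\eta')^{\hat\beta}$. The hypothesis gives $\lambda^{-70}\le\hat\epsilon/\epsilon\le\lambda^{70}$.

*Regret of a run.* A maximizer $s^*$ of $f(q_t,\cdot)$ lies in $[1/L,1-1/L]$. Moving from $s^*$ toward $1/2$, we meet an arm within distance $\eta'$. This arm has gap at most $C_1\epsilon$, for a constant $C_1\ge1$. For $\beta=1$ this is the Lipschitz property, and for $\beta>1$ it follows from $\partial_sf(q_t,s^*)=0$.

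By Lemma 1, the score of arm $s$ in Step 5 lies between $f(q_t,s)$ and $f(q_t,s)+2\omega_s(x_t)$. The chosen arm therefore satisfies
$$g(q_t,s)\le C_1\epsilon+2\omega_s(x_t).\tag{4}$$

The posted price is within $\omega_s(x_t)$ of $q_t+Q(s)$, and $p\mapsto pS(p-q_t)$ is $C$-Lipschitz on $[0,\infty)$. Hence $r_t\le C(\epsilon+\omega_s(x_t))$. Step 6 keeps $\sum_s\sqrt{n_s}\le T_0\hat\epsilon+1$. Since $T_0\epsilon\ge1/4$, the run has regret at most
$$CT_0\epsilon+C\lambda^5(T_0\hat\epsilon+1)=\tilde O(T_0\epsilon).\tag{5}$$

*Coarse runs are not stopped.* Summing (4) over the uses of arm $s$ gives
$$n_s\Delta(s)\le C_1\epsilon n_s+2\lambda^5\sqrt{n_s}.$$
If $\Delta(s)\ge2C_1\epsilon$, then $\sqrt{n_s}\le4\lambda^5/\Delta(s)$. For the other arms we use $\sqrt{n_s}\le(n_s\hat\epsilon+1/\hat\epsilon)/2$. Together these yield
$$\sum_s\sqrt{n_s}\le T_0\hat\epsilon/2+\lambda^{71}\Psi(\eta').$$

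The grids are nested, so $\Psi(\eta')\le\Psi(\eta)$ for $\eta'\ge\eta$. A run is therefore never stopped if $\eta'\ge\eta$ and $T_0(\eta')^\beta\ge2\lambda^{141}\Psi(\eta)$.

Consequently, every run that occurs has $T_0(\eta')^\beta\le4\max\{T_0\eta^\beta,\,2\lambda^{141}\Psi(\eta)\}$. Summing (5) over at most $\lambda$ runs proves the proposition. ∎

### A.3 Proof of Lemma 2

We first record a Gaussian shift inequality. Let $h$ be a finitely supported coefficient vector with $\|h\|_2\le1$, and let $Y=-\langle h,\xi\rangle-\|h\|_2^2/2$. For any measurable set $E$,
$$\mathbb P(\xi\in E+h)=\mathbb E[1_E(\xi)e^Y],\qquad \mathbb P(Y<-2)\le e^{-1/\|h\|_2^2}.$$
Hence
$$\mathbb P(\xi\in E)\le e^2\,\mathbb P(\xi\in E+h)+e^{-1/\|h\|_2^2}.\tag{6}$$

It suffices to treat a large level $J$. Put $\eta=2^{-J}$, $a=J^{-4}\eta^{\beta-1}$ and $s_k=k\eta$. Let $\mathcal A_k$ be the set of continuous functions for which $[s_k,s_k+\eta]$ is counted in $N_J$. This set is closed in the supremum norm.

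*The tower.* For $j\le J$, let $\chi_j$ be the sum of the $B_{ji}$ with $|i-2^js_k|\le3$. Then $0\le\chi_j\le1$. It equals $1$ within distance $2^{-j}$ of $s_k$ and $0$ at distance at least $5\cdot2^{-j}$. Define
$$b_k=-a\sum_{j=1}^J2^{-j}(1-\chi_j).$$

This function vanishes on $[s_k,s_k+\eta]$. If $r=|s'-s_k|\ge5\eta$, the smallest $j$ with $5\cdot2^{-j}\le r$ satisfies $j\le J$ and $2^{-j}>r/10$. Thus
$$b_k(s')\le-ar/10.\tag{7}$$

*The tower is a small shift.* At each level $j\le J$, adding $a2^{-j}\chi_j$ to $\sigma\Phi$ shifts at most seven coefficients. Each moves by
$$\frac{a2^{-j}}{\sigma a_j}=\frac{a\,j^22^{j(\beta-1)}}{\sigma}\le\frac1{\sigma J^2}.$$
The constant part of $b_k$ is obtained by shifting the five coefficients of level one by at most $4a/\sigma$ each. The total shift satisfies $\|h\|_2^2\le C\sigma^{-2}J^{-3}\le1/J$. For $Q=Q_0+\sigma\Phi$, inequality (6) gives
$$\mathbb P(Q\in\mathcal A_k)\le e^2\,\mathbb P(Q\in\mathcal A_k+b_k)+2^{-J}.\tag{8}$$

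*The shifted sets overlap little.* Let $\tilde Q=Q+b_k$ with $Q\in\mathcal A_k$, and let $(q,s)$ witness this membership. Put $\ell=a/(12J)$. Take any $q'$ with $|q'-q|\le\ell/2$ and any $s'\ge1/J$ with $r=|s'-s_k|\ge5\eta$. Since $|s'-s|\le6r/5$, (7) gives
$$f_{\tilde Q}(q',s')-f_{\tilde Q}(q',s)\le\varepsilon_J+\frac{a}{24J}\cdot\frac{6r}5-\frac{ar}{10J}\le\varepsilon_J-\frac{a\eta}{4J}<0.$$

So there is an interval of length $\ell$ in $[-J-1,J+1]$ such that, for each $q'$ in it, every maximizer of $f_{\tilde Q}(q',\cdot)$ on $[1/J,1]$ lies within $5\eta$ of $s_k$.

For fixed $\tilde Q$ and $q'$, this last property holds for at most eleven values of $k$. Integrating over $q'$ shows that every $\tilde Q$ satisfies
$$\sum_k1\{\tilde Q\in\mathcal A_k+b_k\}\le\frac{11(2J+2)}{\ell}\le CJ^6\eta^{1-\beta}.\tag{9}$$
Summing (8) over the $2^J$ intervals and applying (9) proves the lemma. ∎

### A.4 Proof of Theorem 1

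*The exceptional set.* Let
$$D_j(Q)=Q(\tfrac12-2^{-j})-2Q(\tfrac12)+Q(\tfrac12+2^{-j}).$$
Call $Q$ *typical* if, for all large $j$,
$$N_j(Q)\le j^82^{j(\beta-1)}\qquad\text{and}\qquad|D_j(Q)|\ge j^{-4}2^{-j\beta}.$$
This is a Borel condition on $Q$ alone.

For $Q=Q_0+\sigma\Phi$, the first inequality fails with probability $O(j^{-2})$, by Lemma 2 and Markov's inequality. Since $D_j(B_{j,2^{j-1}})=-1$, the Gaussian variable $D_j(Q)$ has standard deviation at least $\sigma a_j$. The second inequality therefore also fails with probability $O(j^{-2})$. By Borel–Cantelli, almost every $Q$ is typical.

Fix a typical $Q\in\mathcal U_L$ and a large episode, and work on the event of Lemma 1. Its complement contributes $O(1)$ to the expected regret.

*Exploration phase.* A tracker used $n$ times in this phase satisfies $n\delta^3\le\lambda^5\sqrt n$. The phase thus lasts at most $3\lambda^{10}\delta^{-6}=\tilde O(T_0^{3/7})$ periods, each with bounded regret.

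Let $j=\lceil\lambda/14\rceil$. The term $x^\top\theta_0$ cancels in $\hat D$, so $|\hat D-D_j(Q)|\le4\delta^3$. Smoothness gives $|D_j(Q)|\le C\delta^\beta$, and typicality gives $|D_j(Q)|\ge j^{-4}\delta^\beta$. Hence
$$\lambda^{-5}\delta^\beta\le|\hat D|\le\lambda^5\delta^\beta.$$
It follows that $|\hat\beta-\beta|\le70\lambda^{-1}\log_2\lambda$, so Proposition 1 applies.

*UCB phase.* Choose $j_0\ge L$ with $I\subset[-j_0,j_0]$ and $\varepsilon_{j_0}<1/L$. Let $\eta=2^{-J}$ with $J\ge j_0$. For $j_0\le j\le J$, each point with $\Delta(s)\le\varepsilon_j$ has $s\ge1/j$ and lies in an interval counted by $N_j$. At most $2N_j2^{-j}/\eta$ grid points have this property.

Group the grid points by the largest such $j$. A point in group $j$ contributes at most $Cj^62^{j\beta}$ to $\Psi(\eta)$. A point in no group contributes at most $C$. Thus every $Q\in\mathcal U_L$ satisfies
$$\Psi(\eta)\le\frac C\eta\Big(1+\sum_{j=j_0}^Jj^62^{j(\beta-1)}N_j(Q)\Big),\tag{10}$$
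with $C$ uniform over $\mathcal U_L$.

For typical $Q$, the right side is $\tilde O(\eta^{1-2\beta})$. Taking $\eta\asymp T_0^{-1/(3\beta-1)}$ in Proposition 1 bounds the regret of the episode by $\tilde O(T_0^{\rho(\beta)})$. Summing over the $O(\log T)$ episodes proves the first claim.

When $\hat\beta=\beta$, Proposition 1 applies to every $Q\in\mathcal U_L$, and the argument above is unchanged for typical $Q$. For arbitrary $Q$, use $\Psi(\eta)\le\eta^{-1-\beta}$ with $\eta\asymp T_0^{-1/(2\beta+1)}$. ∎

## Appendix B: Proof of the Lower Bound

Fix $Q_0\in\mathcal H^\beta$, $\sigma>0$ and $L$. Let $T=2^\lambda$ with $\lambda$ a large integer. Draw $Q=Q_0+\sigma\Phi$ and run the policy whenever $Q\in\mathcal Q_\beta$. We write $\mathbb P$ for the joint law.

For a fixed $t\le T$, let $H$ consist of the policy's random seed, the contexts $x_1,\dots,x_t$ and the outcomes $y_1,\dots,y_{t-1}$. The history $H$ determines the markups $u_i=p_i-q_i$ for $i\le t$, regardless of $Q$. Put $s_i=S(u_i)$. Then $r_t\ge g(q_t,s_t)$, including when $u_t$ lies outside the noise support.

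We will choose a threshold $\varepsilon=\tilde\Omega(T^{\rho(\beta)-1})$ and call period $t$ *good* if $g(q_t,s_t)\le\varepsilon$. On $\mathcal U_L$, a good period has $s_t\in[1/L,1-1/L]$. Our goal is to prove that
$$\mathbb P(Q\in\mathcal U_L,\ t\text{ is good})\le C\lambda^{-2}\qquad\text{for every }t\le T.\tag{11}$$

### B.1 Undetectable shifts

For a set $E$ of pairs $(Q,H)$, write $E+b=\{(Q+b,H):(Q,H)\in E\}$.

**Lemma 3** *Let $b=\sigma\sum a_jh_{jk}B_{jk}$ be a finite sum with $\|h\|_2\le1/\lambda$ and $\|b'\|_\infty\le1/(2L)$. Suppose that $b$ vanishes outside an open interval $W\subset[\frac1{2L},1-\frac1{2L}]$. Let $E$ be an event on which $Q\in\mathcal U_L$ and at most $n$ periods $i<t$ have $s_i\in W$. If $n\|b\|_\infty^2\le\lambda^{-3}$, then*
$$\mathbb P(E)\le e^3\,\mathbb P(E+b)+T^{-3}.$$

*Proof.* For $Q\in\mathcal U_L$, the function $Q+b$ belongs to $\mathcal Q_\beta$ and maps $W$ onto $Q(W)$. The two sale probabilities agree at markups outside $Q(W)$. At markups inside it, both lie in $W$ and differ by at most $L\|b\|_\infty$.

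We have $\mathbb P(E+b)=\mathbb E[1_Ee^{Y+Z}]$. Here $Y$ is as in A.3, and $Z$ is the log-likelihood ratio of the outcomes under $Q+b$ against $Q$. As before, $\mathbb P(Y<-2)\le e^{-\lambda^2}$.

On $E$, the variable $Z$ equals the log-likelihood ratio stopped after $n$ visits to $W$. Given $Q\in\mathcal U_L$, each visit contributes a term of size at most $C\|b\|_\infty$, with conditional mean at least $-C\|b\|_\infty^2$. By Azuma's inequality, the stopped sum is below $-1$ with probability at most $e^{-c\lambda^3}$.

Outside these two events, $e^{Y+Z}\ge e^{-3}$ on $E$. Their total probability is at most $T^{-3}$. ∎

### B.2 Proof of (11) for $1<\beta\le2$

Let $\eta=2^{-J}$ be the largest power of two not exceeding $\lambda^{-1}T^{-1/(3\beta-1)}$, so that $J\le\lambda$. Set
$$\varepsilon=\eta^\beta\lambda^{-7\beta/(\beta-1)}.$$

*The first-order condition.* Let $\psi_Q(s)=Q(s)+sQ'(s)$, so that $\partial_sf(q,s)=q+\psi_Q(s)$. On $\mathcal U_L$, the function $\psi_Q$ is $(\beta-1)$-Hölder with constant $C$.

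In a good period, moving $s_t$ by $\varepsilon^{1/\beta}$ in the direction of increase gains at least $|q_t+\psi_Q(s_t)|\varepsilon^{1/\beta}-C\varepsilon$. This gain is at most $\varepsilon$, so
$$|q_t+\psi_Q(s_t)|\le C\varepsilon^{1-1/\beta}=C\lambda^{-7}\eta^{\beta-1}.\tag{12}$$

Let $W_k=((k-2)\eta,(k+2)\eta)$. Each point lies in at most four of these intervals. Call $k$ *heavy* if more than $\eta^{-2\beta}$ periods $i<t$ have $s_i\in W_k$, and *light* otherwise.

*Heavy indices.* There are at most $4T\eta^{2\beta}$ heavy indices. They are determined by $Q$ and the history before $x_t$. By (12), a good period with $s_t\in W_k$ requires $q_t$ to lie in an interval of length $C\eta^{\beta-1}$ determined by $Q$ and $k$. By Assumption 4,
$$\mathbb P(Q\in\mathcal U_L,\ t\text{ good},\ s_t\in W_k\text{ for a heavy }k)\le CT\eta^{3\beta-1}\le C\lambda^{-2}.\tag{13}$$

*Light indices.* The spline identities give $\sum_k(k-y)B'(y-k)=1$. At most four terms are nonzero, and each has $|k-y|<2$. So some $k$ satisfies
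$$|B'(2^Js_t-k)|\ge1/8,\tag{14}$$
and then $s_t\in W_k$.

Let $E_k$ be the event that $Q\in\mathcal U_L$, period $t$ is good, $k$ is light and (14) holds. It remains to bound $\sum_k\mathbb P(E_k)$. Only indices for which $W_k$ meets $[1/L,1-1/L]$ matter. For these, define
$$b_{k,l}=l\lambda^{-4}\sigma a_JB_{Jk},\qquad l=1,\dots,\lambda^2.$$
Lemma 3 applies to $E_k$ and $b_{k,l}$, with $W=W_k$ and $n=\lfloor\eta^{-2\beta}\rfloor$.

We claim that, for fixed $k$, the sets $E_k+b_{k,l}$ are disjoint. Otherwise $E_k$ contains two pairs $(Q,H)$ and $(\tilde Q,H)$ with
$$\tilde Q=Q+r\sigma a_JB_{Jk},\qquad\lambda^{-4}\le r\le\lambda^{-2}.$$
Let $s$ and $\tilde s$ be their sale probabilities in period $t$. Then $|s-\tilde s|\le C\eta^\beta$, and
$$\psi_{\tilde Q}(\tilde s)-\psi_Q(s)=\psi_Q(\tilde s)-\psi_Q(s)+r\sigma a_J\big(B_{Jk}(\tilde s)+\tilde s\,2^JB'(2^J\tilde s-k)\big).$$

By (14) and $\tilde s\ge1/L$, this has absolute value at least
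$$c\lambda^{-6}\eta^{\beta-1}-C\eta^{\beta(\beta-1)}.$$
The second term is negligible, because $\eta^{(\beta-1)^2}$ is polynomially small in $T$. But (12), applied to both pairs, bounds the same quantity by $C\lambda^{-7}\eta^{\beta-1}$. This contradiction proves the claim.

A pair in $E_k+b_{k,l}$ still has its period-$t$ sale probability in $W_k$. Each pair therefore belongs to at most four of all the sets $E_k+b_{k,l}$. Summing Lemma 3 over $k$ and $l$ gives
$$\lambda^2\sum_k\mathbb P(E_k)\le4e^3+1.$$
Together with (13), this proves (11).

### B.3 Proof of (11) for $\beta=1$

Put $\tau=\lambda^{-12}T^{-1/2}$. Let $2^{-J}$ be the largest power of two not exceeding $\tau/\lambda$, so that $\lambda/2\le J\le\lambda$. Set $\varepsilon=\varepsilon_J=J^{-6}2^{-J}$.

Choose a fixed level $j_1$ with $4\cdot2^{-j_1}\le1/(2L)$. Let $\chi$ be the sum of the splines of that level that do not vanish identically on $[1/L,1-1/L]$. Then $\chi=1$ on this interval, and $\chi$ vanishes outside $W=(\frac1{2L},1-\frac1{2L})$.

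Let $E$ be the event that $Q\in\mathcal U_L$, period $t$ is good and $N_J(Q)\le J^8$. Lemma 3 applies to $E$ and $b=l\tau\chi$ for $l=1,\dots,\lambda^{10}$, with $n=T$.

Suppose that one pair belongs to $m$ of the sets $E+l\tau\chi$. Then there are a pair $(Q,H)\in E$ and $m$ distinct multiples $r$ of $\tau$, with $|r|\le\lambda^{10}\tau$, such that $(Q+r\chi,H)\in E$. Let $s(r)\in[1/L,1-1/L]$ be the corresponding sale probabilities in period $t$.

Since $Q(s(r))+r=u_t$, the points $s(r)$ are separated by at least $\tau/L>2^{-J}$.

On $[1/L,1-1/L]$ we have $f_{Q+r\chi}(q_t,\cdot)=f_Q(q_t+r,\cdot)$. The latter function attains its global maximum on this interval, because $Q\in\mathcal U_L$ and $2|r|<1/L$. Therefore
$$g_Q(q_t+r,s(r))\le g_{Q+r\chi}(q_t,s(r))\le\varepsilon_J.$$
The points $s(r)$ thus lie in $m$ different intervals counted by $N_J(Q)$, so $m\le J^8$.

Summing Lemma 3 over $l$ gives $\lambda^{10}\,\mathbb P(E)\le e^3J^8+1$. Lemma 2 gives $\mathbb P(N_J>J^8)\le C\lambda^{-2}$. These two bounds prove (11). This case does not use the density of $q_t$.

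### B.4 Proof of Theorem 2

If $\mathbb E(R_T\mid Q)<T\varepsilon/2$, the conditional expected fraction of good periods exceeds $1/2$. By (11) and Markov's inequality,
$$\mathbb P\big(Q\in\mathcal U_L,\ \mathbb E(R_T\mid Q)<T\varepsilon/2\big)\le C\lambda^{-2}.\tag{15}$$

The right side is summable in $\lambda$. By Borel–Cantelli, almost surely on $\{Q\in\mathcal U_L\}$, the expected regret is at least $T\varepsilon/2$ at all large horizons $T=2^\lambda$. Regret is nondecreasing in $T$, so the stated bound holds at all large horizons for a suitable $c_\beta$.

Now take the union over $L$. The set of $Q$ for which the conclusion fails is Borel, since $Q\mapsto\mathbb E(R_T\mid Q)$ is continuous on $\mathcal Q_\beta$ for each $T$. We have shown that $Q_0+\sigma\Phi$ avoids this set almost surely for every $Q_0$. The set is therefore shy. ∎

## Appendix C: Proofs of the Corollaries

**Proof of Corollary 1.** For the upper bound, use $\hat\beta=\beta$. Proposition 1 and (10) hold uniformly over $\mathcal U_L$. Taking expectations in (10) and applying Lemma 2 gives $\mathbb E\,\Psi(\eta)=\tilde O(\eta^{1-2\beta})$, since conditioning the prior costs only a constant factor. Take $\eta\asymp T_0^{-1/(3\beta-1)}$ and sum over episodes.

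For the lower bound, apply (15) to the first $2^{\lfloor\log_2T\rfloor}$ periods. That bound is uniform over policies. For large $T$, it shows that the expected regret is $\tilde\Omega(T^{\rho(\beta)})$ with prior probability at least $1/2$. ∎

**Proof of Corollary 2.** Let $N_j^I$ be defined like $N_j$, with the witness $q$ restricted to $I$. Inequality (10) holds with $N_j^I$ in place of $N_j$.

In A.3, the intervals of length $\ell$ now lie in the $\ell$-neighborhood of $I$, which has measure at most $C\ell^{1-\kappa}$. The bound in (9) becomes $C\ell^{-\kappa}$, so
$$\mathbb E\,N_j^I\le Cj^5\,2^{j\kappa(\beta-1)}.$$
By Borel–Cantelli and (10), almost every $Q$ has $\Psi(\eta)=\tilde O(\eta^{-\beta-\kappa(\beta-1)})$. Proposition 1 with $\eta\asymp T_0^{-1/(2\beta+\kappa(\beta-1))}$ gives the upper bound.

In the lower bound, the density of $q_t$ was used only in (13). Under the new condition, the probability in (13) is at most $CT\eta^{2\beta+\kappa(\beta-1)}$. Taking $\eta\asymp\lambda^{-1}T^{-1/(2\beta+\kappa(\beta-1))}$ in B.2 makes it $O(\lambda^{-2})$. The rest of Appendix B is unchanged and gives regret $\tilde\Omega(T\eta^\beta)$, which has the stated exponent. ∎
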